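# Asynchronous Inner Convex Approximation without a Lipschitz Best Response: Regularity and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best-response map of AsyFLEXA, the asynchronous method of Cannelli, Facchinei, Kungurtsev and Scutari for composite problems with nonconvex constraints. We determine all convex regularizers for which the standard constraint qualifications make this map Lipschitz continuous. On blocks of dimension at least two, no nondifferentiable regularizer is among them, contrary to a claim in the original analysis. We then show that the algorithm is nevertheless stable if the constraints of each block are convexified by linearizing the same concave function. Along every strictly feasible trajectory, the pointwise Lipschitz constant of the best response is square integrable in time, for any regularizer and with no further constraint qualification. The exponent two is optimal. Consequently, delays of at most $\delta$ perturb a run with stepsize $\gamma$ by $O(\gamma\delta)$ over $O(1/\gamma)$ iterations. With two different concave functions in one block, a single read that is one iteration old can instead change the run by an amount independent of $\gamma$.

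## 1 Introduction

An asynchronous algorithm never sees the same delays twice. On a nonconvex problem, a convergence theorem therefore leaves open whether two runs follow the same path or approach the same solution. The usual answer rests on Lipschitz continuity of the update map. We examine this property for the method of [5], which replaces nonconvex constraints with moving inner convex approximations.

The problem is

$$
\min_{x=(x_1,\dots,x_N)}\ F(x)\triangleq f(x)+\sum_{i=1}^N g_i(x_i)\quad\text{s.t.}\quad x_i\in\mathcal K_i,\ \ i=1,\dots,N, \tag{1}
$$

where $\mathcal K_i\triangleq\{x_i\in\mathcal X_i: c_{ij}(x_i)\le0,\ j=1,\dots,m_i\}$. We write $\mathcal X=\prod_i\mathcal X_i$ and $\mathcal K=\prod_i\mathcal K_i$.

**Assumption A (On the problem).**

- **(A1)** Each $\mathcal X_i\subset\mathbb R^{n_i}$ is compact and convex, and $\mathcal K\ne\emptyset$.
- **(A2)** $\nabla f$ is $L_f$-Lipschitz on $\mathcal X$, and each $c_{ij}$ is $C^1$.
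- **(A3)** Each $g_i:\mathbb R^{n_i}\to\mathbb R$ is convex.

The complexity theorem of [5] assumes that the solution $\hat x(y)$ of the convex subproblems, called the best response, is Lipschitz in the base point $y$. Proposition 2(b) of [5] derives this from constraint qualifications for the $\ell_1$ regularizer, and a subsequent remark extends the claim to group norms. We ask for which regularizers the claim is true, and whether the algorithm is stable when it is false. There are three answers.

1. The claim holds exactly when $I+\partial g_i$ satisfies an angle condition from quasiconformal geometry (Theorem 1). If $n_i\ge2$, it fails for every nondifferentiable regularizer.
2. Suppose that the constraints in each block share one linearized concave part, which can always be arranged if their gradients are Lipschitz. Then Lipschitz continuity holds *in mean square along every strictly feasible trajectory* (Theorem 2). This gives stability estimates of the same order as for a Lipschitz map (Theorem 3).
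3. Without a shared concave part, stability can fail already for two quadratic constraints with independent gradients (Theorem 4).

For smooth programs, Lipschitz dependence under the Mangasarian–Fromovitz and constant rank qualifications (MFCQ and CRCQ) is due to Liu [11] and Ralph and Dempe [14]. Robinson [15] showed that MFCQ alone is insufficient; see [3] for a recent related example. Hölder estimates are classical [17]. The closest work on trajectories is by Mestres, Allibhoy and Cortés [12]. For strongly convex $C^2$ programs satisfying Slater's condition, they prove a Lipschitz estimate at each point separately, show that it does not imply uniqueness of trajectories, and obtain uniqueness in special cases. Niu [13] derives the small-stepsize limit of the difference-of-convex (DC) algorithm in a smooth setting, where the vector field is locally Lipschitz. To our knowledge, neither a classification of the regularizers nor a stability theorem for non-Lipschitz best responses was available.

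Several ideas come from outside optimization. The angle condition is the $\delta$-monotonicity studied by Kovalev [10]. Uniqueness for differential equations has been derived from Lipschitz continuity transversal to the flow (see [7]) and from bounded variation along curves [4, 9]. The use of maximal functions in flow estimates follows Crippa and De Lellis [8]. Our contribution here is to show that inner approximations create this structure, with the Lagrange multiplier controlling the variation of the best response.

Section 2 recalls the method, Section 3 states the results, and Section 4 gives the examples that delimit them. Conclusions are in Section 5, and the longer proofs are in the Appendix.

## 2 Algorithm

For $y\in\mathcal K$, the best response of block $i$ is

$$
\hat x_i(y)\triangleq\operatorname*{argmin}\big\{\tilde f_i(x_i;y)+g_i(x_i):\ x_i\in\mathcal X_i,\ \ \tilde c_{ij}(x_i;y_i)\le0\ \ \forall j\big\}. \tag{2}
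$$

Gradients of surrogates refer to the first argument. Norms are Euclidean unless indicated, and $R\ge1$ bounds the diameter of $\mathcal X$.

**Assumption B (On the surrogates $\tilde f_i$).**

- **(B1)** $\tilde f_i(\cdot;y)$ is $C^1$ and $c_{\tilde f}$-strongly convex on $\mathcal X_i$.
- **(B2)** $\nabla\tilde f_i(y_i;y)=\nabla_{x_i}f(y)$.
- **(B3)** $\nabla\tilde f_i$ is Lipschitz on $\mathcal X_i\times\mathcal K$.

**Assumption C (On the surrogates $\tilde c_{ij}$).**

- **(C1)** $\tilde c_{ij}(\cdot;y_i)$ is convex and majorizes $c_{ij}$ on $\mathcal X_i$, with the same value and gradient at $y_i$.
- **(C2)** $\tilde c_{ij}$ is Lipschitz and $\nabla\tilde c_{ij}$ is continuous on $\mathcal X_i\times\mathcal K_i$.

> **Algorithm 1 (AsyFLEXA [5]).** Given $x^0\in\mathcal K$ and $\gamma\in(0,1]$, for $k=0,1,\dots$:
>
> (S.1) A block $i=i^k$ and delays $d^k_1,\dots,d_N^k\le k$ are realized.
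>
> (S.2) The vector $\tilde x^k=(x_1^{k-d_1^k},\dots,x_N^{k-d_N^k})$ is read.
>
> (S.3) Set $x_i^{k+1}=x_i^k+\gamma(\hat x_i(\tilde x^k)-x_i^k)$ and leave the other blocks unchanged.

**Assumption D (On the delays).** For all $i$ and $k$, $0\le d_i^k\le\delta$ and $d^k_{i^k}=0$.

The last condition holds when each block belongs to one core. It makes $x_i^{k+1}$ a convex combination of two feasible points of (2), so every $x^k$ and $\tilde x^k$ lies in $\mathcal K$.

The hypothesis under examination is the following.

**Assumption E.** $\hat x$ is Lipschitz on $\mathcal K$.

We will replace it with a rule for choosing the surrogates.

**Assumption F (Shared concave part).** For each $i$ there is a $\sigma$-strongly convex $h_i:\mathbb R^{n_i}\to\mathbb R$ with $L_h$-Lipschitz gradient such that, for all $j$,

$$
\tilde c_{ij}(x;y)=c_{ij}(x)+D_i(x,y),\qquad D_i(x,y)\triangleq h_i(x)-h_i(y)-\nabla h_i(y)^T(x-y).
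$$

This is the usual DC surrogate [16] for the decomposition $c_{ij}=(c_{ij}+h_i)-h_i$, with $h_i$ independent of $j$. If the $\nabla c_{ij}$ are $M$-Lipschitz, one can always take $h_i=\frac M2\|\cdot\|^2$. Assumption F also covers the linearization of any number of constraints that exclude Euclidean balls. It further covers a single moving ball [1] per block, with curvature larger than the Lipschitz constant of $\nabla c_{i1}$ on $\mathbb R^{n_i}$.

## 3 Regularity and Stability

### 3.1 Regularity of the best response

We call block $i$ *regular* if the following hold.

- $\mathcal X_i$ is described by finitely many convex inequalities. We list them, together with the $\tilde c_{ij}$, as $\psi_j(x_i;y)\le0$.
- For $y$ near $\mathcal K$, the functions $\tilde f_i(\cdot;y)$ and $\psi_j(\cdot;y)$ are defined on $\mathbb R^{n_i}$ and keep their convexity properties. Moreover, $\nabla\tilde f_i$, $\psi_j$ and $\nabla\psi_j$ are locally Lipschitz in $(x_i,y)$.
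- For each $y\in\mathcal K$, MFCQ and CRCQ hold at $(\hat x_i(y),y)$. Here CRCQ means that each subfamily of the gradients active at this pair has constant rank near it.

The last requirement holds if the active gradients are linearly independent (LICQ).

**Theorem 1.** *For a convex $g:\mathbb R^n\to\mathbb R$, the following are equivalent.*

*(i) In every problem satisfying Assumptions A–C, every regular block with regularizer $g$ has a Lipschitz best response on $\mathcal K$.*

*(ii) The same holds for problems with $N=2$ and quadratic $f$, and for blocks satisfying LICQ whose only nonconvex constraint excludes a ball and is linearized.*

*(iii) For every bounded set $S$ there is $\vartheta>0$ such that*

$$
(u-u')^T(x-x')\ge\vartheta\,\|u-u'\|\,\|x-x'\| \tag{3}
$$

*for all $x,x'\in S$, $u\in x+\partial g(x)$ and $u'\in x'+\partial g(x')$.*

*Proof.* Deferred to Section 6.2.

**Corollary 1.** *If $n=1$, every convex $g$ satisfies (i). If $n\ge2$, no nondifferentiable $g$ does.*

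*Proof.* For $n=1$, (3) holds with $\vartheta=1$. The second statement also follows from [10], but there is a short direct argument. Assume (3) near $x$. For each unit vector $d$, let $\xi_d\in\partial g(x)$ be a limit of subgradients at points $x+td$, $t\downarrow0$. Then

$$
d^T(\xi_d-\xi)\ge\vartheta\|\xi_d-\xi\|\qquad\forall\,\xi\in\partial g(x).
$$

Adding two such inequalities shows that $\xi_d=\xi_{d'}$ whenever $\|d-d'\|<2\vartheta$. The sphere is connected, so $\xi_d$ is constant. Adding the inequalities for $d$ and $-d$ now shows that $\partial g(x)$ is a singleton. ∎

**Remark 1.** Condition (3) holds if $\nabla g$ is locally Lipschitz, but it is really a condition of isotropy. Let $1<q<2$ and $n\ge2$. For $g=\|\cdot\|_2^q$, integrating the Hessian along a segment gives (3) with $\vartheta=q-1$. For $g=\|\cdot\|_q^q$ it fails, because the condition number of $I+\nabla^2g$ is unbounded near a coordinate hyperplane.

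**Remark 2.** Corollary 1 contradicts [5, Proposition 2(b)]; Section 4.1 gives an explicit counterexample. It does not contradict the complexity theorem of [5], which takes Assumption E as a hypothesis and whose analysis was later revised in [6].

### 3.2 Stability of the iterates

Given measurable update rates $p_i:[0,\infty)\to[p_{\min},1]$, with $p_{\min}>0$, a *trajectory* is an absolutely continuous curve in $\mathcal K$ satisfying

$$
\dot y_i(t)=p_i(t)\big(\hat x_i(y(t))-y_i(t)\big),\qquad i=1,\dots,N. \tag{4}
$$

The right-hand side may be only $\frac12$-Hölder continuous, so even uniqueness is in question. The next theorem is our main result.

**Theorem 2.** *Let Assumptions A–C and F hold, and let $y^0\in\mathcal K$ and $T>0$. Suppose that either*

*(a) $c_{ij}(y^0_i)\le-\omega_0<0$ for all $i,j$; or*

*(b) $N=1$, and for every $y\in\mathcal K$ there is $x\in\mathcal X$ with $\tilde c_{1j}(x;y)<0$ for all $j$.*

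*Then exactly one trajectory on $[0,T]$ starts at $y^0$, and $t\mapsto\hat x(y(t))$ is absolutely continuous. Moreover, there is a function $\Lambda$ with $\int_0^T\Lambda^2\,dt\le C_T$ such that, for almost every $t\in[0,T]$,*

$$
\|\hat x(z)-\hat x(y(t))\|\le\Lambda(t)\,\|z-y(t)\|\qquad\forall z\in\mathcal K. \tag{5}
$$

*In case (a), $C_T$ depends only on the problem, the surrogates, $p_{\min}$, $\omega_0$ and $T$. In case (b), $C_T=C(1+T)$, where $C$ depends only on the problem, the surrogates and $p_{\min}$.*

*Proof.* Deferred to Section 6.3.

**Remark 3.** By Gronwall's inequality, any trajectory $z$ with the same rates satisfies

$$
\|z(t)-y(t)\|\le e^{T+\sqrt{TC_T}}\,\|z(0)-y(0)\|,\qquad t\le T.
$$

Case (b) is the synchronous method of [16] under MFCQ. There the factor is $e^{C(1+T)}$, uniformly over all feasible starting points.

**Remark 4.** The proof rests on two facts. First, moving the base point toward the best response relaxes the surrogate constraint there, and any fast motion of the best response then lowers the multiplier. The multiplier is bounded and can rise only at a bounded rate, which limits the total amount of fast motion. Second, the best response is Lipschitz in directions transversal to the trajectory. Both facts use that a block has only one error function $D_i$.

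To compare a run with a trajectory, set $\chi_i(t)=1$ if $i^{\lfloor t/\gamma\rfloor}=i$ and $\chi_i(t)=0$ otherwise. Define

$$
\Gamma\triangleq\max_i\max_{t\le T}\Big|\int_0^t(\chi_i-p_i)\,d\tau\Big|.
$$

**Theorem 3.** *In the setting of Theorem 2, every run of Algorithm 1 satisfying Assumption D obeys*

$$
\max_{k\le T/\gamma}\|x^k-y(k\gamma)\|\le C\big(\|x^0-y^0\|+\gamma(1+\delta)+\Gamma\big), \tag{6}
$$

*where $C$ depends only on $C_T$, $T$ and $R$.*

**Corollary 2.** *Let Assumptions A–D and F hold, and let $c_{ij}(x_i^0)<0$ for all $i,j$. The constants below do not depend on $\gamma$ or on the delays.*

*(a) Suppose that every block is updated at least once in any $B$ consecutive iterations. Two runs from $x^0$ with the same indices and arbitrary delays differ by at most $C\gamma(1+\delta)$ for $k\le T/\gamma$, where $C$ may depend on $B$ and $T$.*

*(b) Suppose, as in [5], that $p_i^k\triangleq\mathbb P(i^k=i\mid\text{past})\ge p_{\min}$. Let $y$ be the trajectory from $x^0$ with rates $p_i(t)=p_i^{\lfloor t/\gamma\rfloor}$. Then*

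$$
\mathbb E\max_{k\le T/\gamma}\|x^k-y(k\gamma)\|^2\le C(\gamma+\gamma^2\delta^2).
$$

*(c) In (b), suppose that $p_i^k\equiv p_i$ are fixed numbers and that $y(t)$ converges to a strict local minimizer of (1). Then, for fixed $\delta$, $\sup_{k\ge0}\|x^k-y(k\gamma)\|\to0$ in probability as $\gamma\to0$.*

*Proof of Theorem 3 and Corollary 2.* Deferred to Section 6.4.

## 4 Examples

### 4.1 The $\ell_1$ norm and one excluded ball

Fix a unit vector $e$ and consider the block

$$
\mathcal X_1=\{\|x\|\le\tfrac32\},\qquad c(x)=\tfrac12\big(3-\|x+2e\|^2\big). \tag{7}
$$

Linearizing $c$ satisfies Assumption F with $h=\frac12\|\cdot\|^2$ and gives the constraint

$$
(y+2e)^Tx\ge b(y)\triangleq\tfrac12(\|y\|^2-1). \tag{8}
$$

For $y\in\mathcal X_1$ we have $|b(y)|\le\frac58$ and $\|y+2e\|\ge\frac12$. The boundary of (8) is therefore within distance $\frac54<\frac32$ of the origin. Hence LICQ holds at every feasible point of every subproblem.

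Take $N=1$, $n_1=2$, $e=(1,0)$, $f=\tilde f=\frac12\|x\|^2$ and $g(x)=|e^Tx|$. On $\mathcal X_1$, $g$ differs from $\|x+(0,2)\|_1$ by an affine function, so this is an $\ell_1$-regularized problem after a translation. If $\|y\|\le1$, then $\hat x(y)=0$. For small $\epsilon>0$, the point $y^\epsilon=(\sqrt{1-\epsilon^2/2},\,\epsilon)$ has $b(y^\epsilon)=\epsilon^2/4$, and the optimality conditions hold with multiplier $\frac14$ at

$$
\hat x(y^\epsilon)=(0,\epsilon/4).
$$

Since $y^\epsilon$ is within $\epsilon^2/4$ of the unit circle, $\hat x$ is not Hölder continuous with any exponent above $\frac12$.

This is Robinson's mechanism [15], with the kink of $g$ replacing his dependent constraints. It also locates the gap in the proof of [5, Proposition 2(b)]: CRCQ is not inherited by the epigraphical reformulation. The gradient of (8) lies in the span of the two active epigraph gradients associated with $|e^Tx|$ when $y=e$, but not when $y=y^\epsilon$.

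**Proposition 1.** *In Theorem 2, the bound on $\int\Lambda^2$ cannot be replaced by a bound on $\int\Lambda^q$ for any $q>2$, in either case (a) or case (b).*

*Proof.* Start the trajectory at $y^\epsilon$, with $p_1\equiv1$. Both (a) and (b) hold uniformly for small $\epsilon$. Near $e$ we have $\frac d{dt}b(y)=y^T(\hat x(y)-y)\le-\frac12$, because $\hat x$ is continuous and $\hat x(e)=0$. Thus $\hat x(y(t))$ reaches $0$ by time $\epsilon^2/2$. Any $\Lambda$ satisfying (5) then obeys

$$
\epsilon/4\le R\int_0^{\epsilon^2/2}\Lambda\,dt\le R\,\|\Lambda\|_{L^q}\,(\epsilon^2/2)^{1-1/q}.
$$

Hence $\|\Lambda\|_{L^q}\to\infty$ as $\epsilon\to0$. ∎

### 4.2 Two constraints with different concave parts

Let $x_1=(u,v,w)\in[-2,2]^3$ and $x_2=\zeta\in[-2,2]$, and set

$$
f=w+v(u-\zeta),\quad g_1=4|u|,\quad g_2=4|\zeta|,\quad c_\pm=-w\pm\Big(\frac u2+\frac{(1+2w)v}3\Big).
$$

Use the surrogates $\tilde f_i(x_i;y)=\nabla_{x_i}f(y)^T(x_i-y_i)+\frac12\|x_i-y_i\|^2$. Convexify $c_\pm$ by the formula in Assumption F, but with two different functions

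$$
h_\pm(x_1)=\|x_1\|^2\pm uv .
$$

All of $h_\pm$ and $c_\pm+h_\pm$ are strongly convex, so Assumptions A–C hold. The point $x^0=(1,0,1,1)$ is strictly feasible. Update the blocks in the order $1,2,1,2,\dots$.

**Theorem 4.** *Consider two runs from $x^0$. In the first, all delays vanish. In the second, $d_2^2=1$ and all other delays vanish. There are $T,\nu>0$ such that, for every sufficiently small $\gamma$, the runs differ by at least $\nu$ at some iteration $k\le T/\gamma$. LICQ holds at all subproblem solutions up to that iteration.*

*Proof.* Deferred to Section 6.5.

For the same problem with the shared function $h=\|x_1\|^2$, Corollary 2(a) bounds the difference by $C\gamma$. The instability is thus caused by the choice of surrogates.

## 5 Conclusions

Constraint qualifications guarantee a Lipschitz best response only for regularizers satisfying (3), which excludes all nonsmooth ones on nonscalar blocks. Stability needs less: a shared concave part gives Lipschitz continuity in mean square along trajectories. This is enough to control the effects of delays, sampling and discretization. For $N>1$ our constants depend on the initial slack, and starting points with active nonconvex constraints are not covered.

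## 6 Appendix

### 6.1 Preliminaries

The letter $C$ denotes constants that may change from line to line.

**1. Two classical facts.** The first is F. Riesz's criterion. If a curve $x$ on an interval $J$ satisfies $\sum_l\|x(t_{l+1})-x(t_l)\|^2/(t_{l+1}-t_l)\le M$ for all partitions, then it is absolutely continuous and $\int_J\|\dot x\|^2\le M$.

The second is the Hardy–Littlewood theorem. The maximal function

$$
\mathsf M\varphi(t)=\sup_{\tau\ne t}\frac1{\tau-t}\int_t^\tau|\varphi|
$$

satisfies $\|\mathsf M\varphi\|_{L^2(\mathbb R)}\le C\|\varphi\|_{L^2(\mathbb R)}$.

**2. An auxiliary problem.** Let Assumption F hold. Fix a block with $m_i\ge1$, drop its index from the functions, and put $c=\max_jc_j$. The three-point identity reads

$$
D(\xi,\eta)-D(\xi,\eta')=D(\eta',\eta)+(\nabla h(\eta')-\nabla h(\eta))^T(\xi-\eta'). \tag{9}
$$

Exchanging $\eta$ and $\eta'$ gives

$$
|D(\xi,\eta)-D(\xi,\eta')|\le L_h\|\eta-\eta'\|\big(\|\xi-\eta\|+\|\eta-\eta'\|\big). \tag{10}
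$$

For $\eta\in\mathbb R^{n_i}$ and $a\in\mathcal K$, consider the convex problem

$$
P(\eta,a):\qquad\min\{\tilde f(x;a)+g(x):\ x\in\mathcal X_i,\ c(x)+D(x,\eta)\le0\}.
$$

Problem (2) is $P(y_i,y)$. Call $\eta$ *$\omega$-admissible* if $c(\bar x)+D(\bar x,\eta)\le-\omega<0$ for some $\bar x\in\mathcal X_i$. In that case $P(\eta,a)$ has a Lagrange multiplier $\mu$. Evaluating the Lagrangian at $\bar x$ shows that $0\le\mu\le C/\omega$.

Put $\varrho_0=\min\{1,\omega/(L_h(R+1))\}$. By (10), every point within $\varrho_0$ of a $2\omega$-admissible point of $\mathcal X_i$ is $\omega$-admissible.

**3. A comparison of two subproblems.**

**Lemma 1.** *Let $\eta,\eta'$ be $\omega$-admissible, and let $(x,\mu)$ and $(x',\mu')$ be solution–multiplier pairs of $P(\eta,a)$ and $P(\eta',a')$. Put $d=\|\eta-\eta'\|+\|a-a'\|$. Then, with $C$ depending on $\omega$,*

$$
\|x-x'\|^2+\frac2{c_{\tilde f}}(\mu'-\mu)\big[D(x,\eta)-D(x,\eta')\big]\le Cd^2, \tag{11}
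$$

$$
\|x-x'\|\le C\big(d+\sqrt{d\,\|x-\eta\|}\,\big). \tag{12}
$$

*Proof.* The function $\beta(\xi)=D(\xi,\eta)-D(\xi,\eta')$ is affine, with gradient of norm at most $L_hd$. Feasibility gives

$$
c(x')+D(x',\eta)\le\beta(x'),\qquad c(x)+D(x,\eta')\le-\beta(x).
$$

Each solution minimizes its strongly convex Lagrangian over $\mathcal X_i$. Evaluate each Lagrangian at the other solution and add. Complementarity and B3 yield

$$
\begin{aligned}
c_{\tilde f}\|x-x'\|^2&\le Cd\|x-x'\|+\mu\beta(x')-\mu'\beta(x)\\
&\le (C+\mu L_h)\,d\|x-x'\|-(\mu'-\mu)\beta(x).
\end{aligned}
$$

Young's inequality gives (11). Estimate (12) follows from (10), (11) and the bound on the multipliers. ∎

### 6.2 Proof of Theorem 1

The implication (i)⇒(ii) is immediate.

**(ii)⇒(iii).** Suppose that (iii) fails. Then there are bounded sequences $x_k\ne x_k'$ and $u_k\ne u_k'$, with $u_k\in x_k+\partial g(x_k)$ and $u_k'\in x_k'+\partial g(x_k')$, such that

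$$
0\le v_k^T(x_k'-x_k)=o(\|x_k'-x_k\|),\qquad v_k\triangleq\frac{u_k'-u_k}{\|u_k'-u_k\|}.
$$

Monotonicity of $\partial g$ gives $\|x_k'-x_k\|^2\le\|u_k'-u_k\|\,v_k^T(x_k'-x_k)$, so $x_k'-x_k\to0$. After passing to a subsequence and translating the origin, we have $x_k,x_k'\to0$ and $v_k\to e$.

Take (7) as the first block, with regularizer $g$. Let $\mathcal X_2$ be a ball containing all $u_k$, with $g_2=0$ and no further constraint. Let $f$ be half the squared distance between the two blocks, and use its restrictions to the blocks as surrogates. The first block is regular by Section 4.1.

At the base point $-2e+\rho v$, with $\|v\|=1$ and $\rho>0$, constraint (8) reads

$$
v^T(x+2e)\ge\varphi(\rho)\triangleq\frac{3+\rho^2}{2\rho}.
$$

Since $\varphi(3)=2$ and $\varphi'(3)=\frac13$, for large $k$ there are $\rho_k,\rho_k'\to3$ with

$$
\varphi(\rho_k)=v_k^T(x_k+2e),\qquad\varphi(\rho_k')=v_k^T(x_k'+2e).
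$$

The points $y^{(k)}=(-2e+\rho_kv_k,\,u_k)$ and $z^{(k)}=(-2e+\rho_k'v_k,\,u_k)$ lie in $\mathcal K$ for large $k$. At a point interior to $\mathcal X_1$ where the half-space constraint is active, the optimality condition is

$$
u_k+\mu v_k\in x+\partial g(x),\qquad\mu\ge0.
$$

It holds at $x_k$ with $\mu=0$ and at $x_k'$ with $\mu=\|u_k'-u_k\|$. Thus $\hat x_1(y^{(k)})=x_k$ and $\hat x_1(z^{(k)})=x_k'$, whereas

$$
\|y^{(k)}-z^{(k)}\|=|\rho_k-\rho_k'|\le4v_k^T(x_k'-x_k)=o(\|x_k'-x_k\|).
$$

Therefore (ii) fails.

**(iii)⇒(i).** By compactness it suffices to work near one $\bar y\in\mathcal K$. MFCQ gives a Slater point. Hence $\hat x_i$ is continuous, and the multipliers are bounded, on a small closed ball $Y$ about $\bar y$.

We first reduce to independent gradients, as in [11, 14]. Consider the sets $\mathcal J$ of indices that are active at $(\hat x_i(\bar y),\bar y)$ and have independent gradients there. Let $Y_{\mathcal J}$ consist of those $y\in Y$ for which $x=\hat x_i(y)$ satisfies

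$$
\nabla\tilde f_i(x;y)+\xi+\sum_{j\in\mathcal J}\mu_j\nabla\psi_j(x;y)=0 \tag{13}
$$

for some $\xi\in\partial g(x)$ and $\mu\ge0$ with $\mu_j\psi_j(x;y)=0$. Each $Y_{\mathcal J}$ is closed. If $Y$ is small, these sets cover $Y$: Carathéodory's theorem gives a multiplier supported on independent active gradients, and CRCQ transfers their independence to $\bar y$. A map that is Lipschitz on each member of a finite closed cover of a convex set is Lipschitz on that set. It therefore suffices to treat one $Y_{\mathcal J}$.

Take $y,y'\in Y_{\mathcal J}$, and write $\Delta x=x-x'$, and similarly for the other quantities. Subtracting the two equations (13) and using uniform independence gives

$$
\|\Delta\mu\|\le C(\|\Delta\xi\|+\|\Delta x\|+\|\Delta y\|).
$$

Now multiply the same difference by $\Delta x$. Put $\beta_j=\psi_j(\cdot;y)-\psi_j(\cdot;y')$. Both $\beta_j$ and its gradient are $O(\|\Delta y\|)$ on $\mathcal X_i$. Convexity, complementarity and feasibility give

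$$
\begin{aligned}
c_{\tilde f}\|\Delta x\|^2+\Delta\xi^T\Delta x
&\le C\|\Delta y\|\|\Delta x\|+\sum_{j\in\mathcal J}\big(\mu_j\beta_j(x')-\mu_j'\beta_j(x)\big)\\
&\le C\|\Delta y\|\big(\|\Delta x\|+\|\Delta\xi\|+\|\Delta y\|\big).
\end{aligned}
$$

Let $\Delta u=\Delta x+\Delta\xi$. Monotonicity gives $\|\Delta x\|,\|\Delta\xi\|\le\|\Delta u\|$. By (3), the left side is at least $\min\{c_{\tilde f},1\}\,\vartheta\|\Delta u\|\|\Delta x\|$. If $\|\Delta x\|>\|\Delta y\|$, the right side is at most $3C\|\Delta y\|\|\Delta u\|$. In either case, $\|\Delta x\|\le C\|\Delta y\|$. ∎

### 6.3 Proof of Theorem 2

A block with $m_i=0$ has a Lipschitz best response by B1 and B3, so only the other blocks need an estimate.

**1. Existence.** For $y\in\mathcal K$ and $\pi\in[0,1]$, C1 gives

$$
c\big(y_i+\pi(\hat x_i(y)-y_i)\big)\le(1-\pi)\,c(y_i).
$$

Form Euler polygons for (4) on $[0,T+2]$, taking for $\pi$ the integral of $p_i$ over a mesh interval. They remain in $\mathcal K$.

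In case (a), for small mesh, their nodes have slack bounded away from zero. In case (b), compactness makes all points of $\mathcal K$ $2\omega$-admissible for one $\omega>0$. In both cases, (12) shows that $\hat x$ is uniformly continuous on a compact set containing all nodes. The Arzelà–Ascoli theorem yields a trajectory $y$ with $c(y_i(t))\le e^{-t}c(y_i^0)$.

In case (a), set $2\omega=e^{-T-2}\omega_0$. Then $y_i(t)$ is $2\omega$-admissible on $[0,T+2]$ in both cases.

**2. The local estimate.** Fix a block and write $s(t)=\hat x_i(y(t))-y_i(t)$. For $t_0\in[0,T]$ and $0<\ell\le\varrho_0/R$, put

$$
I=[t_0,t_0+\ell],\qquad J=[t_0-\ell,t_0+2\ell],\qquad r=\|s(t_0)\|.
$$

**Lemma 2.** *Let $K\ge1$, and let $\ell$ be sufficiently small in terms of the data, $\omega$ and $K$. Suppose that $r>0$ and that $\|\dot y\|\le Kr$ almost everywhere on $J\cap[0,\infty)$. Then $\hat x_i(y(\cdot))$ is absolutely continuous on $I$, and (5) holds there for $\hat x_i$ with $\int_I\Lambda^2\le C$. The constant depends only on the data, $\omega$, $K$, $p_{\min}$ and $\ell$.*

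*Proof.* For $t\in J$, define

$$
(\eta(t),a(t))=\begin{cases}(y_i(t),\,y(t)),&t\ge0,\\ (y_i(0)+t\,s(t_0),\,y(0)),&t<0.\end{cases}
$$

Both curves are $Kr$-Lipschitz, and every $\eta(t)$ is $\omega$-admissible. Choose a solution–multiplier pair $(x(t),\mu(t))$ of $P(\eta(t),a(t))$ for each $t$.

Let $\varepsilon=\sigma/(16L_h)\le\frac1{16}$, and let $\mathcal B$ be the closed ball of radius $\varepsilon r$ about $x(t_0)$. Estimate (12), based at $t_0$, turns parameter changes of order $r\ell$ into solution changes of order $r\sqrt\ell$. We can therefore choose $\ell$, independently of $r$, so that:

- $x(t)\in\mathcal B$ and $\|\eta(t)-\eta(t_0)\|\le\varepsilon r$ for $t\in J$;
- $\hat x_i(z)\in\mathcal B$ whenever $z\in\mathcal K$, $t\in I$ and $\|z-y(t)\|\le\ell r$.

*The error function decreases.* Let $t<t'$ in $J$, $\theta=t'-t$ and $\xi\in\mathcal B$. By (4) and the definition of $\eta$,

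$$
\eta(t')-\eta(t)=\pi\bar s,\qquad p_{\min}\theta\le\pi\le\theta,\qquad\|\bar s-s(t_0)\|\le2\varepsilon r.
$$

Hence $\|\bar s\|\ge r/2$ and $\|\xi-\eta(t')-\bar s\|\le4\varepsilon r$. By (9),

$$
D(\xi,\eta(t))-D(\xi,\eta(t'))\ge\pi\|\bar s\|\big(\sigma\|\bar s\|-4L_h\varepsilon r\big).
$$

Together with (10), this gives

$$
\kappa r^2\theta\le D(\xi,\eta(t))-D(\xi,\eta(t'))\le Cr^2\theta,\qquad\kappa\triangleq p_{\min}\sigma/8. \tag{14}
$$

*The multiplier controls the motion.* Apply (11) at $t$ and $t'$, where $d\le2Kr\theta$. Divide by the bracket, which satisfies (14) with $\xi=x(t)$. We obtain

$$
\frac{\|x(t')-x(t)\|^2}{Cr^2\theta}\le\frac2{c_{\tilde f}}\big(\mu(t)-\mu(t')\big)+C\theta.
$$

The multiplier terms telescope over any partition of $J$. By Riesz's criterion, $x$ is absolutely continuous and

$$
\int_J\|\dot x\|^2\,dt\le Cr^2. \tag{15}
$$

*A perturbation reduces to a shift in time.* Let $t\in I$, $z\in\mathcal K$, $\xi=\hat x_i(z)$ and $d=\|z-y(t)\|$. Put $\varrho=\kappa\ell/(3L_h)\le\ell$, and suppose first that $d\le\varrho r$. Then $z_i$ is $\omega$-admissible, $\xi\in\mathcal B$, and (10) gives

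$$
|D(\xi,z_i)-D(\xi,\eta(t))|\le3L_hrd.
$$

By (14) and the intermediate value theorem, there is $\tau\in J$ with

$$
D(\xi,\eta(\tau))=D(\xi,z_i),\qquad|\tau-t|\le\frac{3L_hd}{\kappa r}\le\ell.
$$

Apply (11) to $P(z_i,z)$ and $P(\eta(\tau),a(\tau))$. The bracket vanishes, so

$$
\|\xi-x(\tau)\|\le C(d+Kr|\tau-t|)\le Cd.
$$

With $\varphi=\|\dot x\|\mathbf 1_J$, it follows that

$$
\|\xi-x(t)\|\le Cd+|\tau-t|\,\mathsf M\varphi(t)\le C\Big(1+\frac{\mathsf M\varphi(t)}r\Big)d.
$$

If $\varrho r<d\le\varrho_0$, then (12) gives $\|\xi-x(t)\|\le C(d+\sqrt{rd})\le Cd$. If $d>\varrho_0$, then $\|\xi-x(t)\|\le Rd/\varrho_0$. We may thus take $\Lambda=C(1+\mathsf M\varphi/r)$. The maximal theorem and (15) give $\int_I\Lambda^2\le C$. ∎

**3. Case (a).** Let $L_c$ be a Lipschitz constant of $c$ on $\mathcal X_i$, and choose $r_0\in(0,1]$ with $2L_cr_0+2L_hr_0^2<\omega$. If $r>r_0$, Lemma 2 applies with $K=R/r_0$.

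Suppose that $r\le r_0$. By (12), for small $\ell$, all $t\in I$ and $z\in\mathcal K$ with $\|z-y(t)\|\le\ell$ satisfy

$$
c(z_i)\le-\omega,\qquad\|\hat x_i(z)-z_i\|\le2r_0.
$$

By the choice of $r_0$, the surrogate constraint is inactive at $\hat x_i(z)$, and in particular at $\hat x_i(y(t))$. Both multipliers vanish, so (11) gives a Lipschitz estimate. For the remaining $z$, the constant $R/\ell$ suffices. Thus the conclusion of Lemma 2 holds with a constant $\Lambda$.

**4. Case (b).** Here $\|\dot y\|\le\|s\|$. Suppose that $r>0$ and $t\in J\cap[0,\infty)$. As long as $\|s\|\le2r$ between $t_0$ and $t$, we have $\|y(t)-y(t_0)\|\le4r\ell$. Then (12) gives $\|s(t)-s(t_0)\|\le Cr\sqrt\ell<r$ for small $\ell$. By continuity, $\|s\|\le2r$ throughout $J\cap[0,\infty)$, and Lemma 2 applies with $K=2$.

If $r=0$, (12) gives $\|\hat x(z)-\hat x(y(t_0))\|\le C\|z-y(t_0)\|$ on $\mathcal K$. By Gronwall's inequality the trajectory is constant, and a constant $\Lambda$ works.

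**5. Conclusion.** Cover $[0,T]$ by $\lceil T/\ell\rceil$ intervals $I$, and add the squared bounds over the blocks. This proves (5), absolute continuity and the bound on $\int\Lambda^2$. In case (b), neither $\omega$ nor $\ell$ depends on $T$ or $y^0$, so $C_T=C(1+T)$.

Any other trajectory $z$ satisfies $\|\dot z-\dot y\|\le(1+\Lambda)\|z-y\|$ almost everywhere. Gronwall's inequality gives uniqueness. ∎

### 6.4 Proof of Theorem 3 and Corollary 2

Once (5) is available, we can follow the usual comparison with a limiting differential equation (see [2]).

Let $\bar x(t)$ be the piecewise linear curve with $\bar x(k\gamma)=x^k$. Put $E=\bar x-y$ and $s_i=\hat x_i(y)-y_i$. With $k=\lfloor\tau/\gamma\rfloor$ inside the integrals,

$$
E_i(t)=E_i(0)+\int_0^t\chi_i\big[\hat x_i(\tilde x^k)-x_i^k-s_i(\tau)\big]d\tau+\int_0^t(\chi_i-p_i)\,s_i\,d\tau.
$$

Both $x^k$ and $\tilde x^k$ are within $R\gamma(1+\delta)$ of $\bar x(\tau)$. By (5), the vector of first integrands has norm at most

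$$
(1+\Lambda)\big(\|E\|+R\gamma(1+\delta)\big).
$$

Also, $\|s\|\le R$ and $\|\dot s\|\le R(1+\Lambda)$. Put $H=T+\sqrt{TC_T}\ge\int_0^T(1+\Lambda)$. Integration by parts bounds the vector of second integrals by $\Gamma R(1+H)$. Gronwall's inequality now yields

$$
\|E(t)\|\le e^H\big(\|E(0)\|+RH\gamma(1+\delta)+R(1+H)\Gamma\big),
$$

which is (6).

*Part (a).* Split the iterations into consecutive windows of length $B$. On each window, let $p_i$ be the fraction of updates given to block $i$. Then $p_i\ge1/B$ and $\Gamma\le B\gamma$. Apply (6) to both runs, with the same trajectory.

*Part (b).* The sums $\gamma\sum_{l<k}(\mathbf 1_{\{i^l=i\}}-p_i^l)$ are martingales. Doob's inequality, summed over $i$, gives $\mathbb E\Gamma^2\le4\gamma^2\lceil T/\gamma\rceil\le4\gamma(T+1)$. The constant in (6) is the same for every realization of the rates, so the claim follows.

*Part (c).* Write $s^k=\hat x_{i^k}(\tilde x^k)-x_{i^k}^k$. The proof of [5, Theorem 1] establishes, without using Assumption E, that

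$$
F(x^{k+1})\le F(x^k)-\gamma(c_{\tilde f}-\gamma L_f)\|s^k\|^2+\tfrac{L_f}2\|x^k-\tilde x^k\|^2.
$$

Moreover, $\|x^k-\tilde x^k\|^2\le\delta\gamma^2\sum_{l=k-\delta}^{k-1}\|s^l\|^2$, with $s^l=0$ for $l<0$. If $\gamma L_f(1+\delta^2/2)\le c_{\tilde f}$, summation gives

$$
F(x^k)\le F(x^{k_0})+\tfrac12L_f\delta^3R^2\gamma^2\qquad\text{for all }k\ge k_0. \tag{16}
$$

Let $x^*=\lim y(t)$. For small $r>0$, there is $\nu>0$ such that $F\ge F(x^*)+3\nu$ at all feasible points with $r\le\|x-x^*\|\le2r$. Choose $T$ so that $\|y(t)-x^*\|<r/2$ and $F(y(t))<F(x^*)+\nu$ for $t\ge T-1$, and set $k_0=\lfloor T/\gamma\rfloor$.

By (b), with probability tending to one, the run stays within $r/2$ of the trajectory up to $k_0$, and $F(x^{k_0})<F(x^*)+2\nu$. For small $\gamma$, (16) keeps all later iterates out of the annulus, and steps of length at most $R\gamma$ cannot jump over it. Hence $\sup_k\|x^k-y(k\gamma)\|\le2r$ on this event. ∎

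### 6.5 Proof of Theorem 4

The best response of block 2 is always $0$, because $|\zeta+v|\le4$. For block 1, denote the read by $y=(u,v,w,\zeta)$ and the subproblem variables by $(U,V,W)$. At $U=0$, the surrogate constraints are $\tilde c_\pm=\rho\pm\phi$, where

$$
\rho=-W+u^2+(V-v)^2+(W-w)^2,\qquad\phi=SV+uv,\qquad S=\frac{1+2W}3-u.
$$

**1. Three smooth branches.** For $\varsigma\in\{-1,0,1\}$, take the multipliers $\mu_\pm=\mu(1\pm\varsigma)/2$ and consider the system

$$
\begin{aligned}
u-\zeta+(1+2\mu)(V-v)+\varsigma\mu S&=0,\\
1-\mu+(1+2\mu)(W-w)+\tfrac23\varsigma\mu V&=0,\\
\rho+\varsigma\phi&=0.
\end{aligned} \tag{17}
$$

The first two equations are the optimality conditions in $V$ and $W$. At $y=x^0$, the system is solved by $(V,W,\mu)=(0,1,1)$, and its Jacobian in these variables has determinant $-3$. It therefore has a smooth solution branch near $x^0$, with $\mu>0$.

The optimality condition in $U$, at $U=0$, is

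$$
\big|v-(1+2\mu)u+\varsigma\mu(\tfrac12+V-v)\big|\le4.
$$

It holds near $x^0$, since the left side is at most $\frac72$ at $x^0$. Consequently, branch $\varsigma=\pm1$ is the best response whenever $\varsigma\phi\ge0$ on it. Branch $0$ is the best response whenever $\phi=0$ on it. At $y=x^0$ the two constraint gradients are $(-2\pm\frac12,0,-1)$, so LICQ holds nearby.

Put $\alpha=1-u$ and $r=\|y-x^0\|$. The last equation of (17) gives $W=1-2\alpha+O(|v|+r^2)$. The definition of $S$ and the first equation then give

$$
S=-\frac\alpha3+O(|v|+r^2),\qquad V-v=\frac{\zeta-u}3+\frac{\varsigma\alpha}9+O(|v|+r^2). \tag{18}
$$

**2. The two runs.** Write $x^{2n}=(u_n,v_n,w_n,\zeta_n)$ and $t_n=n\gamma$. Consider $t_n\le t_*$, where $t_*$ is a small constant. The read at iteration $2n$ has $r\le2Rt_n$. As long as the branches above give the best responses, we have

$$
u_n=\zeta_n=(1-\gamma)^n,\qquad1-u_n=t_n+O(t_n^2),\qquad v_n=O(t_n^2).
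$$

The last estimate follows by summing $\gamma(V-v)=O(\gamma r)$. All constants are independent of $n$, $\gamma$ and $t_*$.

In the first run, $v=0$ and $\zeta=u$ imply $V=\phi=0$ on branch $0$. By induction, $v_n=0$ throughout.

In the second run, $v_1=0$, but the read at iteration $2$ has $\zeta=1$ and $u=1-\gamma$. On branch $-1$, (18) gives

$$
V=\tfrac29\gamma+O(\gamma^2),\qquad\phi=-\tfrac2{27}\gamma^2+O(\gamma^3)<0.
$$

This branch is therefore the best response, and $v_2=\frac29\gamma^2+O(\gamma^3)$.

We claim that branch $+1$ is used for all $n\ge2$ with $t_n\le t_*$. Suppose that it was used for $2,\dots,n-1$. Summing (18) gives

$$
v_n=\frac{\gamma^2}9\Big(2+\sum_{m=2}^{n-1}m\Big)+O(t_n^3)=\frac{\gamma^2}{18}(n^2-n+2)+O(t_n^3). \tag{19}
$$

On branch $+1$ at the current read,

$$
\phi=v_n-\frac{t_n^2}{27}+O(t_n^3)=\frac{\gamma^2}{54}(n^2-3n+6)+O(t_n^3).
$$

Since $n^2-3n+6\ge\frac58n^2$, this is positive for small $t_*$. The claim follows by induction.

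Finally, take $n=\lfloor t_*/\gamma\rfloor$. For $t_*$ small and all sufficiently small $\gamma$, (19) gives $v_n\ge t_*^2/30$ in the second run, while $v_n=0$ in the first. The theorem holds with $T=2t_*$ and $\nu=t_*^2/30$. ∎
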